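# Distributed Stochastic Gradient Descent with Forward-Looking Strategic Agents: Accuracy in Every Equilibrium at Nearly the Sampling Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server trains a model with gradients bought from strategic agents who pay for their own data and stay for the whole training run. The agents may fabricate gradients, hold private information, talk to each other, care about the trained model, and threaten to punish one another in later rounds. The server cannot fine them and owns a single data point. We show that three agents suffice to run any adaptive gradient method in this setting. If the method would use $N$ samples with obedient agents, the proposed mechanism pays at most $O(N\log^3N)$ times the cost of one sample. In every Nash equilibrium of the entire training game, with any prescribed constant probability, training finishes and the accumulated gradient error is within a constant factor of the bound for obedient agents. With one agent, a budget of order $N^2$ is necessary. As a consequence, the least total reward that guarantees excess loss $\varepsilon$ in Lipschitz convex learning is of order $\varepsilon^{-2}$ up to logarithmic factors, as it would be if the data could be verified.

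## I. Introduction

In federated learning (FL), a server updates a model with stochastic gradients that agents compute from their own data. The work is costly and the server cannot observe it. Akbay and Tepedelenlioglu [1] proposed to reward each agent for agreeing with the others. They showed that drawing the requested minibatch is then a Nash equilibrium of each round, with expected reward equal to cost. They asked which sequence of minibatch sizes reaches a target accuracy at the least total reward.

The answer depends on what the agents can do. In [1], an agent reports his true minibatch gradient, accepts arbitrarily negative rewards, and considers one round at a time. Without these restrictions, the agents can agree on a fabricated vector. Repairing each round separately is not enough either. A gradient that the server uses changes the next iterate, so the other agents see it and can retaliate. Folk theorems [2] show that such threats can sustain behavior that is not an equilibrium of any single round. Here they can sustain the failure of training.

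We design a mechanism with nonnegative rewards under which *every* Nash equilibrium of the whole training game is accurate. One agent, the worker, supplies the gradients. Two others, the auditors, supply a hidden reference. The worker may leave in any round and keep his earnings, and the auditors' stakes are raised in the round in which he does so. The analysis then needs only deviations that nobody can punish. The mechanism applies to any adaptive gradient method, and its budget exceeds the sampling cost by a polylogarithmic factor (Theorem 1). For convex losses this determines the least total reward up to logarithmic factors (Theorems 2 and 3).

### A. Related Work

Cai et al. [3] buy costly effort from agents who report their estimates faithfully. Fabrication is allowed in [4], [5], which give one-shot mechanisms with an exact or approximate truthful equilibrium. For multi-round training, Dorner et al. [6] and Chen and Wang [7] use payments to discourage restricted manipulations, such as adding noise or rescaling. Akbay and Zhang [8] study a repeated game with binary actions. These works do not guarantee accuracy in all equilibria under unrestricted reports.

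Ananthakrishnan et al. [9] show that one test point suffices for a linear contract. When the excess loss decays as $s^{-1/2}$ and a sample costs $c$, an agent facing slope $B$ minimizes $Bs^{-1/2}+cs$. Excess loss $\varepsilon$ then requires $B$ of order $c\varepsilon^{-3}$. We reduce the exponent to the optimal value $2$.

Our audit is related to the supervision hierarchies of de Alfaro et al. [10], whose workers choose an error rate or a variance. Gao et al. [11] show that peer comparison can backfire when agents coordinate on cheap signals, and our model allows such signals. Protocols with several provers can serve a verifier who has very little data [12], [13], but they concern honest and cheating provers rather than equilibria with costly data.

Several ideas are borrowed. Guaranteed continuation payoffs are used to control all equilibria in repeated implementation [14], and running accounts are used under limited liability in [15]. Summing the gains from fixed deviations is the smoothness argument of [16]. Our reference gradient is selected by a version of Lepski's rule [17].

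### B. Notational Conventions

Vectors are in boldface, $\|\cdot\|$ is the Euclidean norm, $[x]_+=\max\{x,0\}$, and $\mathbb 1\{\cdot\}$ is an indicator. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\tilde O(\cdot)$ also hides logarithmic factors. As in [1], the server is "she" and an agent is "he".

## II. System Model

Data points $Z$ are drawn from an unknown distribution $\mathcal D$. The server wants to minimize the population loss $L(\boldsymbol\theta)=\mathbb E[\ell(\boldsymbol\theta;Z)]$ over $\boldsymbol\theta\in\mathbb R^d$.

**Assumption 1.** $\|\nabla\ell(\boldsymbol\theta;z)\|\le G$ for all $\boldsymbol\theta,z$, and $\nabla L=\mathbb E[\nabla\ell]$. For nonsmooth convex losses, $\nabla\ell$ is a fixed measurable choice of subgradient.

A *gradient method* has $T$ rounds and fixed nominal minibatch sizes $\nu_1,\dots,\nu_T\ge1$, with total $N=\sum_t\nu_t$. In round $t$ it poses a *query* $\pi_t$, which is a finitely supported distribution over parameters. It receives an answer $\mathbf X_t$ that should approximate

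$$\mathbf m_t=\sum\nolimits_{\boldsymbol\theta}\pi_t(\boldsymbol\theta)\nabla L(\boldsymbol\theta).$$

The query may be any function of $\mathbf X_1,\dots,\mathbf X_{t-1}$. For stochastic gradient descent (SGD), momentum methods and Adam, $\pi_t$ is the point mass at the current iterate. The *outcome* is $(\mathbf X_1,\dots,\mathbf X_T)$ if training finishes, and $\bot$ otherwise.

Reports lie in the finite set $\mathcal X=\{\mathbf x\in\gamma\mathbb Z^d:\|\mathbf x\|\le2G\}$, where the server chooses the resolution $\gamma$. To form a *cooperative report of size $s$*, an agent averages $s$ gradients $\nabla\ell(\boldsymbol\Theta_i;Z_i)$, with fresh independent $\boldsymbol\Theta_i\sim\pi_t$ and $Z_i\sim\mathcal D$. He then rounds each coordinate at random, without bias, to an adjacent multiple of $\gamma$.

The agents need not cooperate. An *environment* specifies a common prior over a random state. The state determines $\mathcal D$ and a private signal for each agent. The signals may be correlated and may reveal $\mathcal D$ completely. The environment also specifies how agents may draw data and exchange side messages within a round. An agent remembers everything he has seen and may submit any report. Agent $k$ incurs a total cost $C_k$, and he has a valuation $V_k$ that depends on the state and the outcome.

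**Assumption 2.** Costs are nonnegative, and remaining idle or withdrawing is free. In any round, whatever else he does, an agent can privately prepare and submit a cooperative report of size $s$ at an additional cost of at most $cs$. Valuations lie in $[0,U]$.

For example, the cost $h(s)=s+1$ of a nonempty minibatch in the experiments of [1] corresponds to $c=2$ and $U=0$. The server knows $G$, $c$ and $U$, and nothing else about the environment.

**Assumption 3.** The server holds one secret point $Z_0$. Given the state, it has law $\mathcal D$ and is independent of the agents' data and randomization.

Some trusted data is necessary. If the server has none and the agents know $\mathcal D$, their incentives do not depend on $\mathcal D$, so they can behave as if it were any other distribution.

## III. Problem Formulation

Obedient agents would run the method at a cost of at most $cN$, with $\mathbb E\|\mathbf X_t-\mathbf m_t\|^2\le G^2/\nu_t$. Their *accumulated error*

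$$\mathcal E=\sum_{t=1}^T\nu_t^2\|\mathbf X_t-\mathbf m_t\|^2 \tag{1}$$

would therefore be at most $G^2N/\delta$ with probability at least $1-\delta$. We want the same guarantee from strategic agents, at nearly the same price.

A *mechanism* is a protocol with finitely many rounds of private communication between the server and the agents, together with rules for the outcome and the rewards $R_k$. It has *budget* $B$ if $R_k\ge0$ and $\sum_kR_k\le B$ on every play. The utility of agent $k$ covers the whole run:

$$u_k=\mathbb E[R_k-C_k+V_k].$$

**Definition 1.** A *strategy* specifies an agent's sampling, side messages and reports as a randomized function of everything he has seen. A strategy profile is a *Nash equilibrium* if no agent can raise his utility by changing his strategy.

Threats need not be credible. A guarantee for all Nash equilibria therefore also covers refinements such as sequential equilibrium.

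We also require that equilibria exist. Call an environment *finite* if the state and the data take finitely many values, there are no side messages, each agent picks one minibatch size $S_{k,t}\in\{0,1,\dots\}$ per round, and $C_k=\sum_th_k(S_{k,t})$ with $h_k$ nondecreasing and unbounded. A mechanism is *well posed* if it has a Nash equilibrium in every finite environment.

**Definition 2.** A well-posed mechanism *$\delta$-implements* a gradient method if, in every environment and every Nash equilibrium,

$$\Pr\big(\text{training finishes and }\mathcal E\le42\,G^2N/\delta\big)\ge1-\delta.$$

The definition asks for accurate gradients rather than a particular amount of sampling. An agent who knows $\mathcal D$ can simulate his data for free, so sampling itself cannot be enforced.

## IV. Reward Mechanism Design

Replacing $c$ by $\max\{c,U/N\}$, we assume that $U\le cN$. Fix $\delta\in(0,1)$ and set

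$$p=\frac\delta5,\qquad J=\Big\lceil\log_4\frac{2^{13}N}{p}\Big\rceil,\qquad b=\frac{2^{22}J^2}{p},$$

$$r_j=4G\,2^{-j},\qquad n_j=96J\,4^j,\qquad \gamma=\frac{G}{\sqrt{d\,n_J}}.$$

Agents 1 and 2 are the *auditors*, and agent 3 is the *worker*. Round $t$ proceeds as follows.

1. The server broadcasts $\pi_t$.
2. The worker privately tells her whether he withdraws.
3. The agents sample and talk as they wish, and then report privately and simultaneously. Auditor 1 submits $\mathbf A_{j,t}\in\mathcal X$ for each odd level $j\in\{1,\dots,J\}$, and auditor 2 does so for each even level. The worker submits $\mathbf X_t\in\mathcal X$ unless he has withdrawn. Missing reports count as $\mathbf 0$.
4. If the worker has withdrawn, training ends with outcome $\bot$. Otherwise $\mathbf X_t$ is passed to the method.

Let $\tau$ be the round of withdrawal, with $\tau=T+1$ if there is none. Until training ends, the server reveals nothing except the queries.

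**Rewards of the auditors.** The trusted point supplies level $0$ through $\mathbf A_{0,t}=\sum_{\boldsymbol\theta}\pi_t(\boldsymbol\theta)\nabla\ell(\boldsymbol\theta;Z_0)$. Let $\rho_j(\mathbf x)=\min\{\|\mathbf x\|^2,r_j^2\}$. The score of level $j$ is

$$Q_{j,t}=r_{j-1}^2-\rho_{j-1}(\mathbf A_{j,t}-\mathbf A_{j-1,t})+\rho_j(\mathbf A_{j,t}-\mathbf A_{j+1,t}), \tag{2}$$

where the last term is omitted for $j=J$. Each level is thus paid for agreeing with the level below it and for *disagreeing* with the level above it. For $k=1,2$,

$$R_k=cb\sum_{t=1}^TW_t\sum_{j\equiv k\ (\mathrm{mod}\ 2)}\frac{Q_{j,t}}{r_{j-1}^2},\qquad W_t=\begin{cases}\nu_t,&t<\tau,\\ N,&t=\tau,\\ 0,&t>\tau.\end{cases} \tag{3}$$

Terms with $W_t=0$ are read as zero throughout.

**Reward of the worker.** The *reference gradient* $\widehat{\mathbf m}_t$ is $\mathbf A_{j,t}$ for the largest $j\in\{1,\dots,J\}$ such that

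$$\|\mathbf A_{i,t}-\mathbf A_{i-1,t}\|\le6r_i\quad\text{for all }2\le i\le j. \tag{4}$$

The worker's account consists of an endowment, plus wages, minus penalties:

$$F=\Big(\frac6p-4\Big)N+\sum_{t<\tau}\Big(4\nu_t-\frac{\nu_t^2}{G^2}\|\mathbf X_t-\widehat{\mathbf m}_t\|^2\Big).$$

He receives

$$R_3=c\,[F]_++cN\,\mathbb 1\{\tau=T+1\}. \tag{5}$$

The first lemma shows that an inaccurate reference always leaves some level able to improve its score by cooperating, however the auditors coordinate.

**Lemma 1.** Fix $\mathcal D$, a query with mean gradient $\mathbf m$, and reports $\mathbf a_1,\dots,\mathbf a_J\in\mathcal X$ with reference $\widehat{\mathbf m}$. Let $\Delta_j$ be the change in the score of level $j$ when $\mathbf a_j$ alone is replaced by a cooperative report of size $n_j$. With expectations over $Z_0$ and the cooperative reports,

$$\|\widehat{\mathbf m}-\mathbf m\|^2\le256\sum_{j=1}^J\mathbb E[\Delta_j]+320\,r_J^2. \tag{6}$$

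An auditor's reports never affect the queries, so nobody can see or punish such a replacement. This gives the next lemma.

**Lemma 2.** In every Nash equilibrium and for every $t\le T$,

$$\mathbb E\big[W_t\|\widehat{\mathbf m}_t-\mathbf m_t\|^2\big]\le pG^2. \tag{7}$$

The worker's reports are visible through the queries, but he has two deviations that cannot be punished. First, he can withdraw at once, which limits the penalties that any threat can make him accept. Second, when he is about to withdraw, he can cooperate for one more round and then leave before anyone reacts. This is profitable if the reference is accurate *in the round of withdrawal*. An average guarantee over rounds would not suffice, since he might leave exactly when the auditors are wrong. The weight $W_\tau=N$ provides the required accuracy, and it is affordable because it is used at most once.

**Theorem 1.** For every gradient method and every $\delta\in(0,1)$, the mechanism (2)–(5) $\delta$-implements the method with three agents and budget

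$$B=O\Big(\frac{cN+U}{\delta}\,\log^3\frac{2N}{\delta}\Big).$$

The budget does not depend on the dimension, and it depends on the number of rounds only through $N$. All proofs are in the appendices.

The following example shows that even an exact reference is not enough when the worker is paid round by round.

**Example.** Keep the auditors, remove the right to withdraw, and pay the worker $c\nu[4-\nu\|\mathbf X_t-\widehat{\mathbf m}_t\|^2/G^2]_+$ in each round of SGD. Take $\nu_t=\nu>16$, $d\ge T\ge3$ and $U=0$. Suppose every gradient equals a commonly known $\mathbf m\in\mathcal X$ with $\|\mathbf m\|\ge G/2$, and reporting is free.

Let the worker report $\mathbf 0$ in the first $T-2$ rounds and $\mathbf m$ in the last two, which earns him $8c\nu$. Let the auditors report $\mathbf m$ at all levels, which is optimal for them because $\rho_j\le\rho_{j-1}$. If the iterate moves early, they punish the worker. In each later round they use a shared secret signal to place all their reports at a uniformly random one of $T$ points of $\mathcal X$ that are at least $G$ apart.

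By moving the iterate early, the worker earns at most $4c\nu+T\cdot4c\nu/T=8c\nu$. The profile is therefore a Nash equilibrium. Every reference is exact, yet the model is updated only twice.

## V. Total Reward for a Target Accuracy

Equilibrium gradients may be biased, so Theorem 1 must be paired with a method whose convergence depends only on $\mathcal E$. For smooth losses, minibatch SGD is such a method. For nonsmooth convex losses, we re-estimate the average gradient over dyadic blocks of past iterates. The block structure is that of tree aggregation [18], and the analysis uses an inexact proximal inequality in the style of [19].

Fix an integer $H\ge1$ and a stepsize $\eta>0$. Put $n=2^H$, $T=n-1$ and $\alpha_i=\eta(2-i/H)$. In round $t$, let $\nu_t=2^i$ be the largest power of two dividing $t$. Let $\pi_t$ be uniform on $\boldsymbol\theta_{t-\nu_t},\dots,\boldsymbol\theta_{t-1}$, and update

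$$\boldsymbol\theta_t=\boldsymbol\theta_{t-\nu_t}-\alpha_{i+1}\nu_t\mathbf X_t. \tag{8}$$

The minibatch sizes are $1,2,1,4,1,2,1,8,\dots$, and $N=Hn/2$. The trained model is $\bar{\boldsymbol\theta}=\frac1n\sum_{t=0}^{n-1}\boldsymbol\theta_t$.

**Lemma 3.** Let $\ell$ be convex in $\boldsymbol\theta$, and let $L$ have a minimizer $\boldsymbol\theta^*$ with $\|\boldsymbol\theta^*-\boldsymbol\theta_0\|\le D$. For arbitrary answers $\mathbf X_t$, the method (8) satisfies

$$L(\bar{\boldsymbol\theta})-L(\boldsymbol\theta^*)\le\frac{D^2}{2\eta n}+\eta G^2+\frac{2\eta H\mathcal E}{n}. \tag{9}$$

**Theorem 2.** There are well-posed three-agent mechanisms for which the following guarantees hold with probability at least $1-\delta$, in every Nash equilibrium of every environment.

(a) In the setting of Lemma 3, with $0<\varepsilon\le GD$, we have $L(\bar{\boldsymbol\theta})-L(\boldsymbol\theta^*)\le\varepsilon$ with budget

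$$\tilde O\Big(\frac{cG^2D^2}{\delta^2\varepsilon^2}+\frac U\delta\Big).$$

(b) Let $L$ be possibly nonconvex, with $\beta$-Lipschitz gradient and $L(\boldsymbol\theta_0)-\inf L\le L_0$. For $0<\varepsilon^2\le\min\{G^2,\beta L_0\}$, the iterates of minibatch SGD satisfy $\frac1T\sum_{t=1}^T\|\nabla L(\boldsymbol\theta_{t-1})\|^2\le\varepsilon^2$ with budget

$$\tilde O\Big(\frac{c\,\beta L_0G^2}{\delta^2\varepsilon^4}+\frac U\delta\Big).$$

For constant $\delta$ and $U=0$, part (b) matches the sampling cost of SGD with obedient agents [20], up to logarithmic factors. The next result shows that part (a) is optimal in the same sense, and that Theorem 1 fails with one agent.

**Theorem 3.** Consider arbitrary well-posed mechanisms with one trusted point, budget $B$, and $U=0$.

(a) With any number of agents, the guarantee of Theorem 2(a) for $\delta=1/4$ and $\varepsilon\le GD/4$ requires $B\ge c\big(\tfrac{3G^2D^2}{128\varepsilon^2}-1\big)$.

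(b) With one agent, $\frac14$-implementing the one-round method with $\nu_1=N$ requires $B=\Omega(cN^2)$ for large $N$.

## VI. Conclusion

We studied gradient-based training as a single dynamic game among agents who can fabricate reports, coordinate and retaliate. With three agents and one trusted data point, any gradient method can be implemented in every Nash equilibrium at nearly its sampling cost. For convex learning in this model, the least total reward is of order $\varepsilon^{-2}$ up to logarithmic factors, and the minibatch sequence in (8) attains it.

The results assume bounded gradients, a common data distribution, and rewards that are settled at the end. They cover self-enforcing collusion but not binding side payments, with which the agents could act as one. The constants are large and have not been optimized. It remains open whether two agents suffice and whether the logarithmic factors can be removed.

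## References

[1] A. B. Akbay and C. Tepedelenlioglu, "Distributed stochastic gradient descent with cost-sensitive and strategic agents," arXiv:2212.02049, 2022.

[2] J.-P. Benoit and V. Krishna, "Nash equilibria of finitely repeated games," *Int. J. Game Theory*, vol. 16, 1987.

[3] Y. Cai, C. Daskalakis, and C. Papadimitriou, "Optimum statistical estimation with strategic data sources," in *COLT*, 2015.

[4] K. Chen, A. Clinton, and K. Kandasamy, "Incentivizing truthful submissions in a data marketplace for mean estimation," arXiv:2502.16052, 2025.

[5] A. Clinton, T. Zeng, Y. Chen, X. Zhu, and K. Kandasamy, "A Cramér–von Mises approach to incentivizing truthful data sharing," in *NeurIPS*, 2025.

[6] F. E. Dorner, N. Konstantinov, G. Pashaliev, and M. Vechev, "Incentivizing honesty among competitors in collaborative learning and optimization," in *NeurIPS*, 2023.

[7] Z. Chen and Y. Wang, "Gradient manipulation in distributed stochastic gradient descent with strategic agents: Truthful incentives with convergence guarantees," arXiv:2603.27962, 2026.

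[8] A. B. Akbay and J. Zhang, "Distributed learning with strategic users: A repeated game approach," in *AAAI*, 2022.

[9] N. Ananthakrishnan, S. Bates, M. I. Jordan, and N. Haghtalab, "Delegating data collection in decentralized machine learning," arXiv:2309.01837, 2023.

[10] L. de Alfaro, M. Faella, V. Polychronopoulos, and M. Shavlovsky, "Incentives for truthful evaluations," arXiv:1608.07886, 2016.

[11] A. Gao, J. R. Wright, and K. Leyton-Brown, "Incentivizing evaluation via limited access to ground truth: Peer-prediction makes things worse," arXiv:1606.07042, 2016.

[12] R. Canetti, E. Linder, and C. Wagaman, "Refereed learning," arXiv:2510.05440, 2025.

[13] C. Canonne, S. Polgar, A. V. Singh, A. Thyagarajan, and Q. Yang, "Verification of statistical properties: Redefining the possible," arXiv:2611.26951, 2026.

[14] J. Lee and H. Sabourian, "Efficient repeated implementation," *Econometrica*, vol. 79, 2011.

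[15] S. Chassang, "Calibrated incentive contracts," *Econometrica*, vol. 81, 2013.

[16] T. Roughgarden, "Intrinsic robustness of the price of anarchy," *J. ACM*, vol. 62, 2015.

[17] O. V. Lepski, "On a problem of adaptive estimation in Gaussian white noise," *Theory Probab. Appl.*, vol. 35, 1991.

[18] P. Kairouz, B. McMahan, S. Song, O. Thakkar, A. Thakurta, and Z. Xu, "Practical and private (deep) learning without sampling or shuffling," in *ICML*, 2021.

[19] M. V. Solodov and B. F. Svaiter, "A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator," *Set-Valued Anal.*, vol. 7, 1999.

[20] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, vol. 23, 2013.

[21] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, 1989.

## Appendix A: Proof of Lemma 1

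**Lemma.** For any fixed reports, the reference satisfies (6).

*Proof.* In Appendices A–C we rescale so that $G=1$. Let $\mathbf Y_0$ be the level-$0$ vector, and let $\mathbf Y_j$ be a cooperative report of size $n_j$ for $1\le j\le J$. These vectors are independent and have mean $\mathbf m$. Rounding moves a vector by at most $\gamma\sqrt d=n_J^{-1/2}$, so $\|\mathbf Y_j\|\le2$. Also $\|\mathbf Y_0\|\le1$. Write

$$v_j=\mathbb E\|\mathbf Y_j-\mathbf m\|^2,\qquad e_j=\|\mathbf a_j-\mathbf m\|,\qquad q=\exp(-3J).$$

*Step 1: concentration.* McDiarmid's inequality [21] states that a function of $s$ independent variables, each of which can change it by at most $a$, exceeds its mean by $u$ with probability at most $\exp(-2u^2/(sa^2))$.

Apply it to the distance between $\mathbf m$ and the unrounded average, with $s=n_j$, $a=2/n_j$ and $u=r_j/16$. This distance has mean at most $n_j^{-1/2}$, and rounding adds at most $n_j^{-1/2}$. Since $n_jr_j^2=1536J$, we have $2n_j^{-1/2}\le r_j/16$ and $n_ju^2/2=3J$. Hence, for $j\ge1$,

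$$\Pr\big(\|\mathbf Y_j-\mathbf m\|>r_j/8\big)\le q,\qquad v_j\le r_j^2/64+9q. \tag{A.1}$$

*Step 2: truncated distances.* Let $\|\mathbf x\|\le2$ and $e=\|\mathbf x-\mathbf m\|$. For $0\le j<J$, we claim that

$$\mathbb E\rho_j(\mathbf x-\mathbf Y_{j+1})\le\min\{e^2,r_j^2\}+v_{j+1}, \tag{A.2}$$

$$\mathbb E\rho_j(\mathbf x-\mathbf Y_j)\ge\min\{e^2,r_j^2/2\}+v_j-18q. \tag{A.3}$$

The left side of (A.2) is at most $\min\{e^2+v_{j+1},r_j^2\}$, which proves (A.2). For (A.3) there are three cases.

- If $j=0$, then $\|\mathbf x-\mathbf Y_0\|\le3<r_0$, so the left side equals $e^2+v_0$.
- If $j\ge1$ and $e\le7r_j/8$, truncation occurs with probability at most $q$ and removes at most $16$. The left side is at least $e^2+v_j-16q$.
- If $j\ge1$ and $e>7r_j/8$, the left side is at least $(1-q)(3r_j/4)^2\ge9r_j^2/16-9q$. By (A.1), this is at least $r_j^2/2+v_j-18q$.

*Step 3: summing the gains.* The original scores telescope:

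$$\sum_{j=1}^JQ_j=\sum_{j=1}^Jr_{j-1}^2-\rho_0(\mathbf a_1-\mathbf Y_0).$$

Subtract this from the sum of the $J$ replaced scores, and group the terms by $\mathbf a_j$:

$$\sum_{j=1}^J\Delta_j=\sum_{j=1}^J\rho_{j-1}(\mathbf a_j-\mathbf Y_{j-1})-\sum_{j=1}^{J-1}\rho_j(\mathbf a_j-\mathbf Y_{j+1})-\rho_0(\mathbf Y_1-\mathbf Y_0).$$

Take expectations, and use (A.2), (A.3) and $\mathbb E\rho_0(\mathbf Y_1-\mathbf Y_0)\le v_0+v_1$. The variances contribute

$$(v_0+\dots+v_{J-1})-(v_2+\dots+v_J)-(v_0+v_1)=-v_J.$$

Since $r_{j-1}^2/2=2r_j^2$, we obtain

$$\sum_j\mathbb E[\Delta_j]\ge\sum_{j=1}^J\big(\min\{e_j^2,2r_j^2\}-\min\{e_j^2,r_j^2\}\big)-v_J-18Jq.$$

By (A.1), $v_J+18Jq\le r_J^2/64+27Jq$. This is at most $r_J^2$, because $r_J^2=16\cdot4^{-J}$ and $J4^Jq\le J5^{-J}\le1/5$. Therefore

$$\sum_{j=1}^Jr_j^2\,\mathbb 1\{e_j>2r_j\}\le\sum_j\mathbb E[\Delta_j]+r_J^2. \tag{A.4}$$

*Step 4: the reference.* Note that $e_1\le3<2r_1$. Let $g\ge1$ be the largest level such that $e_i\le2r_i$ for all $i\le g$. For $2\le i\le g$ we have $\|\mathbf a_i-\mathbf a_{i-1}\|\le6r_i$, so rule (4) selects a level of at least $g$. Thus

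$$\|\widehat{\mathbf m}-\mathbf m\|\le2r_g+6\sum_{i>g}r_i\le8r_g.$$

Either $g=J$, or $e_{g+1}>2r_{g+1}$ and $r_g^2=4r_{g+1}^2$. In both cases,

$$\|\widehat{\mathbf m}-\mathbf m\|^2\le64r_J^2+256\sum_jr_j^2\,\mathbb 1\{e_j>2r_j\}.$$

Combining this with (A.4) gives (6). ∎

## Appendix B: Proof of Lemma 2

**Lemma.** In every Nash equilibrium, the references satisfy (7).

*Proof.* Fix an equilibrium. Let $\mathcal H$ be the $\sigma$-field generated by the state and by all the agents' data, randomization, messages and reports over the whole run. Nothing sent by the server during training depends on $Z_0$, so $Z_0$ has law $\mathcal D$ given $\mathcal H$. The quantities $\tau$, $F$, $W_t$, $\pi_t$, $\mathbf m_t$, $\widehat{\mathbf m}_t$ and $\mathbf A_{j,t}$ for $j\ge1$ are $\mathcal H$-measurable.

Fix $t$ and $j$, and consider the following deviation by the auditor responsible for level $j$. He follows his equilibrium strategy, except that if round $t$ is reached he submits a fresh cooperative report of size $n_j$ in place of $\mathbf A_{j,t}$. Afterwards he behaves as if he had submitted $\mathbf A_{j,t}$.

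Couple this play with the equilibrium play by using the same randomness for everything except the fresh report. The other agents observe the same things in both plays. Hence all other reports, all weights and the outcome are unchanged. Levels $j-1$ and $j+1$ do not belong to the deviator, so only the term $Q_{j,t}$ of his reward changes. Denote the change by $\Delta_{j,t}$.

His cost rises by at most $cn_j$. The equilibrium condition therefore gives

$$\mathbb E[W_t\Delta_{j,t}]\le\frac{n_jr_{j-1}^2}{b}=\frac{6144J}{b}.$$

On $\{\tau\ge t\}$, apply Lemma 1 conditionally on $\mathcal H$. Multiplying by $W_t\in[0,N]$ and taking expectations yields

$$\mathbb E\big[W_t\|\widehat{\mathbf m}_t-\mathbf m_t\|^2\big]\le\frac{256\cdot6144\,J^2}{b}+5120\,N4^{-J}\le\frac{3p}8+\frac{5p}8=p.\qquad∎$$

## Appendix C: Proof of Theorem 1

**Theorem.** The mechanism (2)–(5) $\delta$-implements the method with budget $O\big((cN+U)\delta^{-1}\log^3(2N/\delta)\big)$.

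*Proof. Step 1: budget.* On every play, $0\le Q_{j,t}/r_{j-1}^2\le5/4$, $\sum_tW_t\le2N$ and $F\le6N/p$. The rewards are therefore nonnegative, and their sum is at most

$$B=cN\big(\tfrac52bJ+\tfrac6p+1\big).$$

This has the stated order, since $J=O(\log(2N/\delta))$ and $c$ was replaced by $\max\{c,U/N\}$.

*Step 2: existence.* In a finite environment, restrict agent $k$ to minibatch sizes $s$ with $h_k(s)\le B+U$. The restricted game is finite, so it has a mixed Nash equilibrium. Any strategy that uses a larger size is weakly improved by becoming idle at the first such choice, because that minibatch alone costs more than the largest possible reward and valuation together. The same profile is thus an equilibrium of the unrestricted game.

For the remaining steps, fix any environment and any Nash equilibrium.

*Step 3: the account is rarely negative.* By withdrawing in round 1 and remaining idle, the worker obtains utility at least $c(6/p-4)N$, whatever the others do. His equilibrium utility is at most

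$$\frac{6cN}{p}\Pr(F\ge0)+cN+U.$$

Comparing the two and using $U\le cN$ gives

$$\Pr(F<0)\le p. \tag{C.1}$$

*Step 4: the worker rarely withdraws.* Fix $t\le T$, and consider a deviation that differs from the worker's strategy only when that strategy tells him to withdraw in round $t$. He stays instead. During that round he samples and talks exactly as he would have done after withdrawing. In addition, he submits a fresh cooperative report $\mathbf Y$ of size $\nu_t$. If $t<T$, he withdraws in round $t+1$ and remains idle.

Couple the two plays as in Appendix B, with $\tau$ and $F$ referring to the equilibrium play. The plays coincide outside $\{\tau=t\}$. On this event, the auditors' reports up to and including round $t$ are unchanged, because the withdrawal decision is private. Later reports do not enter the worker's reward. His account therefore becomes $F+\Xi$, where

$$\Xi=4\nu_t-\nu_t^2\|\mathbf Y-\widehat{\mathbf m}_t\|^2.$$

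Given $\mathcal H$, the vector $\mathbf Y$ has mean $\mathbf m_t$ and variance at most $1/\nu_t+1/n_J\le2/\nu_t$. Hence

$$\mathbb E[\Xi\mid\mathcal H]\ge2\nu_t-\nu_t^2\|\widehat{\mathbf m}_t-\mathbf m_t\|^2.$$

Moreover, $[F+\Xi]_+-[F]_+\ge\Xi\,\mathbb 1\{F\ge0\}$.

The extra cost is at most $c\nu_t$, and it is incurred only on $\{\tau=t\}$. If $t<T$, the outcome is still $\bot$. If $t=T$, the completion bonus $cN$ covers any loss of valuation. The deviation is not profitable, so dividing its gain by $c\nu_t$ gives

$$2\Pr(\tau=t,\,F\ge0)\le\Pr(\tau=t)+\nu_t\,\mathbb E\big[\mathbb 1\{\tau=t\}\|\widehat{\mathbf m}_t-\mathbf m_t\|^2\big].$$

Since $W_t=N$ on $\{\tau=t\}$, Lemma 2 bounds the last term by $p\nu_t/N$. Summing over $t$ and using (C.1), we get $2(\Pr(\tau\le T)-p)\le\Pr(\tau\le T)+p$. Thus

$$\Pr(\tau\le T)\le3p. \tag{C.2}$$

*Step 5: accuracy.* Since $W_t=\nu_t$ on $\{t<\tau\}$, Lemma 2 gives

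$$\mathbb E\sum_{t<\tau}\nu_t^2\|\widehat{\mathbf m}_t-\mathbf m_t\|^2\le\sum_t\nu_t\,p=pN.$$

By Markov's inequality, this sum exceeds $N$ with probability at most $p$. Together with (C.1) and (C.2), with probability at least $1-5p=1-\delta$ the sum is at most $N$, training finishes, and $F\ge0$.

On that event, $F\ge0$ implies $\sum_t\nu_t^2\|\mathbf X_t-\widehat{\mathbf m}_t\|^2\le6N/p=30N/\delta$. The triangle inequality gives

$$\mathcal E\le\big(\sqrt{30N/\delta}+\sqrt N\big)^2\le42N/\delta.\qquad∎$$

## Appendix D: Proofs of Lemma 3 and Theorem 2

**Lemma.** The method (8) satisfies (9) for arbitrary answers.

*Proof.* Let $\mathbf g_s=\nabla L(\boldsymbol\theta_s)$. A *block* of height $i$ is a set $I=\{a,\dots,a+2^i-1\}\subseteq\{0,\dots,n-1\}$ with $a$ divisible by $2^i$. Define

$$\mathbf S_I=\sum_{s\in I}\mathbf g_s,\qquad\Phi_I=\sum_{s\in I}\langle\mathbf g_s,\boldsymbol\theta_s-\boldsymbol\theta_a\rangle+\frac{\alpha_i}2\|\mathbf S_I\|^2.$$

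A block of height $0$ has $\Phi_I\le\eta G^2$.

Let $I$ have height $i+1$ and first element $a$. Let $I_1,I_2$ be its halves, and let $t=a+2^i$ be the first element of $I_2$. Then $\nu_t=2^i$ and $\nu_t\mathbf m_t=\mathbf S_{I_1}$. With $\mathbf w_t=\nu_t(\mathbf X_t-\mathbf m_t)$, the update reads $\boldsymbol\theta_t-\boldsymbol\theta_a=-\alpha_{i+1}(\mathbf S_{I_1}+\mathbf w_t)$. Using $\alpha_i-\alpha_{i+1}=\eta/H$ and $\alpha_{i+1}\le2\eta$,

$$\begin{aligned}\Phi_I-\Phi_{I_1}-\Phi_{I_2}&=-\frac{\eta}{2H}\big(\|\mathbf S_{I_1}\|^2+\|\mathbf S_{I_2}\|^2\big)-\alpha_{i+1}\langle\mathbf S_{I_2},\mathbf w_t\rangle\\&\le2\eta H\|\mathbf w_t\|^2.\end{aligned}$$

Each $t\in\{1,\dots,n-1\}$ arises from exactly one block in this way. The full block $I=\{0,\dots,n-1\}$ therefore has $\Phi_I\le\eta G^2n+2\eta H\mathcal E$. By convexity and $\alpha_H=\eta$,

$$\begin{aligned}n\big(L(\bar{\boldsymbol\theta})-L(\boldsymbol\theta^*)\big)&\le\sum_{s\in I}\langle\mathbf g_s,\boldsymbol\theta_s-\boldsymbol\theta^*\rangle\\&=\Phi_I-\frac\eta2\|\mathbf S_I\|^2+\langle\mathbf S_I,\boldsymbol\theta_0-\boldsymbol\theta^*\rangle\le\Phi_I+\frac{D^2}{2\eta}.\qquad∎\end{aligned}$$

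**Theorem.** The convex and nonconvex guarantees of Theorem 2 hold with the stated budgets.

*Proof.* In both parts we apply Theorem 1 and work on the event that training finishes with $\mathcal E\le42G^2N/\delta$.

(a) Since $N=Hn/2$, Lemma 3 bounds the excess loss by $D^2/(2\eta n)+43\eta G^2H^2/\delta$. For $\eta=D\sqrt\delta/(GH\sqrt{86n})$, this is at most $10GDH/\sqrt{\delta n}$.

Put $\Gamma=G^2D^2/(\delta\varepsilon^2)$, and take the least $H\ge1$ with $2^H\ge100\Gamma H^2$. The excess loss is then at most $\varepsilon$. Minimality gives $2^H\le200\Gamma H^2$, so $H=O(\log2\Gamma)$ and $N=O(\Gamma\log^32\Gamma)$. The budget follows from Theorem 1.

(b) Use $\boldsymbol\theta_t=\boldsymbol\theta_{t-1}-\mathbf X_t/\beta$, with $T=\lceil4\beta L_0/\varepsilon^2\rceil$ and $\nu_t=\nu=\lceil84G^2/(\delta\varepsilon^2)\rceil$. Smoothness gives

$$L(\boldsymbol\theta_t)\le L(\boldsymbol\theta_{t-1})-\frac{\|\mathbf m_t\|^2}{2\beta}+\frac{\|\mathbf X_t-\mathbf m_t\|^2}{2\beta}.$$

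Summing over $t$,

$$\frac1T\sum_t\|\mathbf m_t\|^2\le\frac{2\beta L_0}T+\frac{42G^2}{\delta\nu}\le\varepsilon^2.$$

The budget follows from $N=T\nu=O\big(\beta L_0G^2/(\delta\varepsilon^4)\big)$. ∎

## Appendix E: Proof of Theorem 3

**Theorem.** Convex learning requires $B\ge c\big(\frac{3G^2D^2}{128\varepsilon^2}-1\big)$, and implementation with one agent requires $B=\Omega(cN^2)$.

*Proof.* We use finite environments without private signals, in which each data point costs exactly $c$. The data take values in $\{-1,1\}$. Their mean is $\mu+\kappa$ or $\mu-\kappa$ with equal probability, and both values lie in $[-\frac12,\frac12]$. Fix an equilibrium, and let $S$ be the total number of points drawn by the agents.

Suppose the outcome identifies the state with probability at least $3/4$. The laws of the play in the two states are then at total variation distance at least $1/2$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $1/2$ in both directions.

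One data point has divergence at most $16\kappa^2/3$, by the $\chi^2$ bound. By the chain rule, the divergence of the play is at most this amount times the expected number of points observed, including $Z_0$. Averaging over the two states gives

$$\mathbb E[S]\ge\frac3{32\kappa^2}-1. \tag{E.1}$$

(a) Take $\ell(\theta;z)=G|\theta-Dz|$, $\theta_0=0$, $\mu=0$ and $\kappa=2\varepsilon/(GD)$. The minimizer is $\pm D$, with the sign of the mean. Any $\theta$ without that sign has excess loss at least $GD\kappa=2\varepsilon$. The trained model therefore identifies the state, and (E.1) applies.

Each agent can secure nonnegative utility by remaining idle. Hence $B\ge c\,\mathbb E[S]$, which proves (a).

(b) Take $\ell(\theta;z)=Gz\theta$ and $\kappa=13/\sqrt N$. With probability at least $3/4$, the ratio $X_1/G$ is within $\sqrt{168/N}<\kappa$ of the true mean. So (E.1) applies for every admissible $\mu$.

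Let $\varphi(x)$ be the supremum of the agent's expected reward over strategies that draw no data, when $\mathbb E[Z_0]=x$. The reward of each such strategy is affine in $x\in[-1,1]$ and lies in $[0,B]$. Thus $\varphi$ is $(B/2)$-Lipschitz.

By drawing no data, the agent can secure a utility arbitrarily close to $\varphi(\mu)$. In a fixed state with mean $x$, his data are independent of $Z_0$ and act only as randomization, so his expected reward is at most $\varphi(x)$. In equilibrium, therefore,

$$c\,\mathbb E[S]\le\tfrac12\big(\varphi(\mu+\kappa)-2\varphi(\mu)+\varphi(\mu-\kappa)\big).$$

Sum this inequality over the environments with $\mu=\kappa,2\kappa,\dots,M\kappa$, where $M=\lfloor1/(2\kappa)\rfloor-1$. The right sides telescope to at most $B\kappa/2$. By (E.1),

$$cM\Big(\frac3{32\kappa^2}-1\Big)\le\frac{B\kappa}2.$$

For large $N$, this gives $B=\Omega(c\kappa^{-4})=\Omega(cN^2)$. ∎
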